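# Exact Uncertainty Decay in Active Estimation of Causal Quantities

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Sejdinovic (2025) estimate causal quantities (CQs) by acquiring outcomes from an observational pool, using either information gain (IG) or total variance reduction (TVR). Assuming submodularity, they bound the reducible posterior variance after $n$ acquisitions by $C\gamma_n/\sqrt n$, where $C$ grows with the pool. For i.i.d. pools and universal kernels, we replace this bound by an exact limit that needs no submodularity. Multiplied by $n$, the posterior covariance of the CQs converges to an explicit matrix that does not depend on the kernel. Both rules attain approximation ratio $1+o(1)$ against the best subset of the pool. The result holds for abundant pools, including CQs conditioned on continuous variables. For regular CQs and a class of kernels that includes Matérn kernels, it also holds when any fixed fraction of the pool is labeled without replacement. In that case the rules reproduce the capped Neyman allocation without estimating a propensity score.

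## 1 Introduction

In many observational studies, treatments and covariates are on record while each outcome must be paid for. The ActiveCQ framework of Gao and Sejdinovic (2025) writes a CQ as an integral of a Gaussian process (GP) and selects the individuals whose outcomes most reduce its posterior uncertainty. Its main theorem builds on Hübotter et al. (2024). It states that, for a submodular utility, $n$ acquisitions give

$$\mathrm{Var}[\hat\tau(a,z)]\le \eta^2(a,z)+C\,\gamma_n/\sqrt n. \tag{1}$$

Here $\eta^2$ is the variance left once the whole pool is labeled, and $\gamma_n$ is a maximum information gain.

Those authors note that submodularity may fail for conditional effects and for effects on the treated. Their constant $C$ also absorbs a term proportional to $N/\lambda_{\min}(K)$, where $N$ is the pool size and $K$ is the pool's Gram matrix. Since $n\le N$, the resulting bound does not tend to zero along any sequence of growing pools with a bounded kernel. Nor does (1) say whether another rule would do better.

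> **Key Question.** How much uncertainty do IG and TVR leave, and can any acquisition rule leave less?

**Challenges.** Each outcome can be acquired only once. As the budget grows, the most useful subpopulations run out, and a greedy rule cannot undo its earlier choices. Worst-case analysis does not settle the question. For greedy variance reduction in Bayesian linear regression, Mussmann (2026) bounds the risk ratio by $h+1.582$, where $h$ is the largest prior signal-to-noise ratio, and shows that linear dependence on $h$ is unavoidable.

**Contributions.** We identify the best achievable limit covariance (Sec. 4) and prove that the unmodified IG and TVR rules attain it (Theorem 3). This gives the exact constant for every marginal variance in (1), together with the limiting distribution of the acquired inputs. The main step is a localization argument (Lemma 8): if no unlabeled individual has a high score, then every region of the input space already holds a definite share of the labels. We also obtain a frequentist limit theorem, and show that the kernel condition used for scarce pools cannot be deleted (Sec. 5).

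## 2 Preliminaries

**Causal quantities.** An input $x=(a,z,s)\in\mathcal X$ consists of a treatment, effect modifiers and adjustment variables. Let $f(x)=\mathbb E[y\mid x]$. Under the usual identification assumptions, the average treatment effect (ATE), its conditional version (CATE), the effect on the treated (ATT) and the ATE under distribution shift are integrals of $f$. For example, $\tau_{\rm CATE}(a,z)$ integrates $f$ against $\delta_a\otimes\delta_z\otimes P_{s\mid z}$.

We consider $m$ such targets,

$$\hat\tau=\int f\,d\nu_N\in\mathbb R^m .$$

The finite $\mathbb R^m$-valued measure $\nu_N$ is built from unlabeled data, for instance from empirical distributions or conditional mean embeddings (CMEs).

**GP model.** Let $f\sim\mathcal{GP}(0,k)$ and $y_i=f(x_i)+\varepsilon_i$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. Write $\mathcal H$ for the reproducing kernel Hilbert space, $\phi(x)=k(x,\cdot)$, and $\mu_N=\int\phi\,d\nu_N\in\mathcal H^m$. For a labeled set $S\subseteq[N]=\{1,\dots,N\}$, put

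$$Q_S=\mathrm{Cov}(\hat\tau\mid y_S),\qquad c_S(x)=\mathrm{Cov}(\hat\tau,f(x)\mid y_S),\qquad v_S(x)=\mathrm{Var}(f(x)\mid y_S).$$

The irreducible uncertainty of target $j$ is $\eta_j^2=(Q_{[N]})_{jj}$.

**Notation.** The index $\beta$ equals $0$ for TVR and $1$ for IG. For $V\succ0$, let $|w|_V=(w^\top V^{-\beta}w)^{1/2}$ and

$$\big(F(V),\Psi(V)\big)=\begin{cases}\big(\tfrac1m\operatorname{tr}V,\ \operatorname{tr}V\big)&\beta=0,\\[2pt] \big((\det V)^{1/m},\ \log\det V\big)&\beta=1.\end{cases}$$

Vector norms $|w|$ and total variation measures $|\nu|$ are Euclidean. We use the convention $0/0=0$.

## 3 The Acquisition Problem

Acquisition starts from an arbitrary labeled set $S_0$. The *score* of an unlabeled individual $i$ is

$$\frac{|c_S(x_i)|_{Q_S}^2}{\sigma^2+v_S(x_i)}. \tag{2}$$

For $\beta=0$, this is the reduction in total variance from labeling $i$. For $\beta=1$, the information gain is $-\frac12\log(1-\text{score})$.

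Each round labels $b$ new individuals. Each of them must score at least $1-\epsilon_N$ times as much as every individual left unlabeled, where $\epsilon_N\to0$. With $\epsilon_N=0$, the case $b=1$ is the greedy rule of ActiveCQ, and $b>1$ is its top-$b$ rule. We write $S_t$ for the labeled set after $t\in\{0,b,\dots,n\}$ acquisitions, and $Q_t=Q_{S_t}$.

**Assumption 1.** The quantities $k,\sigma,m,b$ are fixed. As $N\to\infty$, we have $n\to\infty$ and $|S_0|=o(n)$. In addition:

1. The inputs are i.i.d. from a law $P$ whose support is the compact metric space $\mathcal X$.
2. The kernel is continuous and universal, meaning that $\mathcal H$ is dense in $C(\mathcal X)$.
3. $\mu_N\to\mu=\int\phi\,d\nu$ in probability, where $\nu$ is a finite $\mathbb R^m$-valued measure with linearly independent components.

## 4 Optimal Uncertainty of CQs

### 4.1 Abundant and Scarce Pools

**Definition 1.** The targets are *regular* if $\nu=rP$ with $r\in L^2(P;\mathbb R^m)$ and $\sqrt N(\mu_N-\mu)$ is tight in $\mathcal H^m$. The kernel is *local* if, for a dense set of $\chi\in C(\mathcal X)$, the multiplication $M_\chi h=\chi h$ is a bounded operator on $\mathcal H$ and $M_\chi-M_\chi^*$ is compact.

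For weights $w_1,\dots,w_N\in\mathbb R^m$, define

$$\mathcal E(w)^2=\Big\|\mu_N-\sum_i w_i\phi(x_i)\Big\|^2+\sum_i|w_i|^2,\qquad L(w)=\sum_i|w_i| .$$

**Assumption 2.** One of the following holds.

- **(I) Abundant pool.** $\inf_w\big\{n\mathcal E(w)^2+(L(w)-|\nu|(\mathcal X))_+\big\}\to0$ in probability. We then set $\alpha=0$.
- **(II) Scarce pool.** $n/N\to\alpha\in(0,1]$, the targets are regular, and the kernel is local.

The next proposition, proved in App. C.1, gives concrete sufficient conditions.

**Proposition 1.** Let Assumption 1 hold.

**(a)** Regular targets satisfy (I) whenever $n=o(N)$.

**(b)** Write $x=(u,x')$, where $u\in\mathbb R^d$ collects the continuous coordinates of $(a,z)$. Let $\nu_j=\delta_{u_j}\otimes\Lambda_j$ be mutually singular probability measures. Suppose that, for some $c,p>0$ and a ball $O_j$ around each $u_j$:

- $P\ge c\,\mathrm{Leb}|_{O_j}\otimes\Lambda_j$;
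- on $O_j$, the map $u\mapsto\int\phi(u,x')\,\Lambda_j(dx')$ differs from an $\mathcal H$-valued polynomial by $O(|u-u_j|^p)$.

Then (I) holds if $n=o(N^{2p/(2p+d)})$ and $n\|\mu_N-\mu\|^2\to0$ in probability. Product RBF kernels allow every $p$.

**(c)** A Matérn kernel on any compact subset of $\mathbb R^d$ is local. So is its product with a delta kernel on finitely many discrete levels.

### 4.2 The Limit Design

If $\xi$ is a finite measure and $\nu=\rho\,\xi$ with $\rho\in L^2(\xi;\mathbb R^m)$, put $\Sigma(\xi)=\int\rho\rho^\top d\xi$. Such a $\xi$ is *admissible* if it is a probability measure with $\alpha\xi\le P$. The last constraint expresses that nobody is labeled twice.

**Regime (I).** Let $e=d\nu/d|\nu|$, chosen with $|e|=1$ everywhere, and let $V$ be the fixed point of

$$T(V)=\int \frac{ee^\top}{|e|_V}\,d|\nu| .$$

With $Z=\int|e|_V\,d|\nu|$, define

$$\xi^*=Z^{-1}|e|_V\,|\nu|,\qquad \Sigma^*=ZV. \tag{3}$$

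**Regime (II).** Let $\mathbb E$ denote integration against $P$. For $\lambda>0$, let $V_\lambda$ be the fixed point of

$$T_\lambda(V)=\mathbb E\Big[\frac{rr^\top}{\min\{1,\lambda|r|_V\}}\Big],$$

and put $\pi_\lambda=\min\{1,\lambda|r|_{V_\lambda}\}$. Also put $\pi_\infty=\mathbf 1\{r\ne0\}$ and $V_\infty=\mathbb E[rr^\top]$. With $\lambda_*=\sup\{\lambda:\mathbb E\pi_\lambda<\alpha\}$, define

$$\pi^*=\pi_{\lambda_*},\qquad \xi^*=\pi^*P/\alpha,\qquad \Sigma^*=\alpha V_{\lambda_*}=\alpha\,\mathbb E[rr^\top/\pi^*]. \tag{4}$$

For TVR, $\pi^*=\min\{1,\lambda_*|r|\}$ is the Neyman allocation capped at one. The measure $\xi^*$ has mass one unless $\alpha>P(r\neq0)$, in which case the budget exceeds the relevant population.

**Lemma 1.**

1. Each of $T$ and $T_\lambda$ has exactly one positive definite fixed point.
2. If $0\prec V\preceq T_\lambda(V)$, then $V\preceq V_\lambda$.
3. On $(0,\infty]$, the matrix $V_\lambda$ is continuous and nonincreasing, and $\mathbb E\pi_\lambda$ is continuous and nondecreasing. As $\lambda\to0$, we have $\mathbb E\pi_\lambda\to0$ and $\Psi(V_\lambda)\to\infty$.
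4. For $\varrho>1$, we have $\Psi(V_\lambda)-\Psi(V_{\varrho\lambda})\le\varrho^2\lambda^{-2}\,\mathbb E[\pi_{\varrho\lambda}-\pi_\lambda]$.

**Lemma 2.** Every admissible $\xi$ satisfies $F(\Sigma(\xi))\ge F(\Sigma^*)$. Equality forces $\Sigma(\xi)=\Sigma^*$. If $\xi^*$ has mass one, it also forces $\xi=\xi^*$.

Both lemmas are proved in App. A.

## 5 Uncertainty Decay Analysis

**Theorem 3.** Let Assumptions 1 and 2 hold, and acquire $n$ outcomes by IG or TVR as in Sec. 3. The following limits hold in probability.

**(i) Exact decay.** We have $nQ_n\to\sigma^2\Sigma^*$. Moreover, for every target $j$,

$$\mathrm{Var}[\hat\tau_j\mid y_{S_n}]=\eta_j^2+\frac{C_j+o_P(1)}{n},\qquad C_j=\begin{cases}\sigma^2\,\Sigma^*_{jj}&\text{in (I)},\\[2pt] \alpha\sigma^2\,\mathbb E\big[r_j^2(1/\pi^*-1)\big]&\text{in (II)}.\end{cases}$$

**(ii) Optimality.**

$$\frac{F(Q_n)}{\min\{F(Q_S):S\subseteq[N],\ |S|=|S_n|\}}\longrightarrow1 .$$

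**(iii) Acquired distribution.** If $\xi^*$ has mass one, then $\frac1n\sum_{i\in S_n}\delta_{x_i}\to\xi^*$ weakly.

The proof is in App. B.

**Remark 1.** Compared with (1), the rate improves by a factor $\gamma_n\sqrt n$, and the constant involves no Gram matrix. Part (ii) also covers outcome-dependent competitors, because any such rule ends with posterior covariance $Q_S$ for the set $S$ it selected.

**Corollary 4.** In the setting of Theorem 3, the following hold.

**(a)** Suppose the data follow $y_i=f_0(x_i)+\varepsilon_i$ for a fixed $f_0\in\mathcal H$. Let the noise be i.i.d. with mean zero and variance $\sigma^2$, independent of the inputs, $\nu_N$ and $S_n$. Then the posterior mean $\bar\tau$ satisfies

$$\sqrt n\Big(\bar\tau-\int f_0\,d\nu_N\Big)\Rightarrow\mathcal N(0,\sigma^2\Sigma^*).$$

**(b)** Let $k'$ be a continuous universal kernel such that $Ck-k'$ is positive semidefinite for some $C$. Acquire $S_n$ using $k$, and compute the posterior covariance $Q'_{S_n}$ using $k'$. Then $nQ'_{S_n}\to\sigma^2\Sigma^*$ in probability, and (ii) holds for $Q'$.

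By (b), one acquisition run with a delta–Matérn kernel is asymptotically optimal for every product RBF model, whatever its lengthscales. The required domination follows by comparing spectral densities and applying the Schur product theorem.

Without locality, the order $Q_n=O_P(1/n)$ still holds in regime (II), by Lemma 6. The constant can be wrong, as App. C.2 shows.

**Proposition 2.** Theorem 3 becomes false if locality is deleted from (II), even for one bounded regular target. The counterexample uses a positive tolerance $\epsilon_N\to0$.

## 6 Results for Specific CQs

**Discrete treatments and modifiers.** Suppose $\mathcal X$ is a product space, $a$ and $z$ take finitely many values, and $P(a\mid z,s)$ is bounded below. Then ATE, ATT and CATE have bounded $r$. Their empirical versions are regular by the central limit theorem for i.i.d. square-integrable Hilbert-space variables.

A CME with a fixed ridge and a strictly positive definite conditioning kernel differs from the stratum average by $O_P(1/N)$, so it is regular too. Under distribution shift, it suffices to have a square-integrable density ratio and a target sample of size at least proportional to $N$.

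**Binary ATE contrast.** For $\tau_{\rm ATE}(1)-\tau_{\rm ATE}(0)$, we have $|r|=1/P(a\mid z,s)$ and $\mathbb E|r|=2$. If $\alpha\le2\inf P(a\mid z,s)$, the cap is inactive and

$$\mathrm{Var}[\hat\tau\mid y_{S_n}]\sim4\sigma^2/n .$$

This is the noise variance of a balanced randomized trial with $n$ subjects. By Lemma 5, uniformly random labeling has a constant of at least

$$\sigma^2\,\mathbb E\big[\{P(1\mid z,s)\,P(0\mid z,s)\}^{-1}\big],$$

which can be arbitrarily larger.

**CATE at $m$ distinct pairs $(a,z)$.** The $\nu_j$ are mutually singular probability measures, so (3) gives $\Sigma^*=mI$. In regime (I), both rules therefore give each target variance $(1+o_P(1))\,m\sigma^2/n$. This includes continuous $a$ and $z$ under Proposition 1(b).

## 7 Related Work

The bound (1) adapts the transductive analysis of Hübotter et al. (2024), which Gao et al. (2026) also use. The closest guarantee for greedy selection without replacement is the worst-case ratio of Mussmann (2026). Like that work, our proof follows the reciprocal of the risk. Sequential convergence to optimal designs goes back to Wynn (1970), in finite-dimensional models where points can be repeated. For noiseless observations, the preprint *Greedy kernel quadrature* (2026) proves optimal orders for sequential Bayesian quadrature.

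The limit allocation is classical in form (Neyman, 1934), and Lemma 2 is an equivalence argument of the kind used for bounded designs (Fedorov, 1989). Zrnic and Candès (2024) and Nwankwo et al. (2025) estimate variance-minimizing labeling probabilities and then sample from them. Our contribution is to show that the myopic GP rules reach the optimal allocation on their own. For fully labeled samples, Hirshberg et al. (2019) prove efficiency and negligible bias of kernel ridge weights. The case $\alpha=1$ is close to their result.

Three proof devices are borrowed. Lemma 6 uses the standard argument for greedy approximation (Barron et al., 2008). Lemma 7 uses the argument behind the continuity theorem of Reshetnyak (1968). Lemma 8 tests an equation against a cut-off version of its own solution, as in Caccioppoli estimates for elliptic equations.

## 8 Conclusion

Under Assumptions 1 and 2, IG and TVR leave asymptotically the least possible uncertainty in their respective criteria, and this uncertainty has an explicit form. The result is asymptotic, with a fixed number of targets and fixed hyperparameters. In place of submodularity it uses i.i.d. sampling, universality and overlap. We do not know whether exact greedy acquisition with an RBF kernel attains the optimal constant in regime (II). Corollary 4(b) attains it for the RBF model by changing the kernel used for acquisition.

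---

# Appendix

## A Analysis of the Limit Design

### A.1 Proof of Lemma 1

The positive definite cone is complete under the metric of Thompson (1963),

$$d(V,W)=\log\min\{\theta\ge1:\theta^{-1}W\preceq V\preceq\theta W\}.$$

Both $T$ and $T_\lambda$ map the cone into itself, because the components of $\nu$ are linearly independent.

*Parts 1 and 2.* If $V\preceq\theta W$ with $\theta\ge1$, then $|\cdot|_V\ge\theta^{-1/2}|\cdot|_W$. Hence $T_\lambda(V)\preceq\sqrt\theta\,T_\lambda(W)$, and likewise for $T$. The maps are therefore monotone $\frac12$-contractions, which proves part 1. If $V\preceq T_\lambda(V)$, the iterates of $T_\lambda$ from $V$ increase to $V_\lambda$, which proves part 2.

*Part 3.* We have $T_{\varrho\lambda}\preceq T_\lambda\preceq\varrho T_{\varrho\lambda}$ pointwise. Part 2 gives $V_{\varrho\lambda}\preceq V_\lambda$. Contraction gives $d(V_\lambda,V_{\varrho\lambda})\le\frac12d(V_\lambda,V_{\varrho\lambda})+\log\varrho$. Thus

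$$V_{\varrho\lambda}\preceq V_\lambda\preceq\varrho^2V_{\varrho\lambda}. \tag{5}$$

This proves continuity for finite $\lambda$ and shows that $\pi_\lambda$ is pointwise nondecreasing. As $\lambda\to\infty$, we have $\pi_\lambda\uparrow\pi_\infty$, so $V_\lambda\to V_\infty$ by dominated convergence.

As $\lambda\to0$, we have $\pi_\lambda\le\lambda|r|_{V_\infty}$, so $\mathbb E\pi_\lambda\to0$. For $\ell\in\mathbb R^m$, Cauchy–Schwarz gives $(\mathbb E|\ell^\top r|)^2\le\ell^\top V_\lambda\ell\cdot\mathbb E\pi_\lambda$. All eigenvalues of $V_\lambda$ therefore diverge.

*Part 4.* Write $\pi=\pi_\lambda$ and $\pi'=\pi_{\varrho\lambda}$. The function $\Psi$ is concave with gradient $V^{-\beta}$. Together with (5), this gives

$$\Psi(V_\lambda)-\Psi(V_{\varrho\lambda})\le\mathbb E\Big[|r|^2_{V_{\varrho\lambda}}\Big(\frac1\pi-\frac1{\pi'}\Big)\Big]\le\varrho^2\,\mathbb E\Big[|r|^2_{V_\lambda}\frac{\pi'-\pi}{\pi^2}\Big].$$

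Wherever $\pi'>\pi$, we have $\pi<1$ and hence $\pi=\lambda|r|_{V_\lambda}$. ∎

### A.2 Proof of Lemma 2

First suppose that (II) holds with $\lambda_*=\infty$. An admissible design has the form $\xi=\pi P/\alpha$ with $\pi\le1$. Then $\Sigma(\xi)=\alpha\mathbb E[rr^\top/\pi]\succeq\Sigma^*$. Since $F$ is strictly monotone, equality holds only if $\pi=1$ on $\{r\ne0\}$. The claims follow.

In all other cases $\xi^*$ has mass one and $\Sigma(\xi^*)=\Sigma^*$. Let $\rho^*=d\nu/d\xi^*$, taken as $Ze/|e|_V$ in (I) and as $\alpha r/\pi^*$ in (II). Put $q=|\rho^*|^2_{\Sigma^*}$. We claim that

$$\int q\,d\xi\le\int q\,d\xi^*=\operatorname{tr}\big((\Sigma^*)^{1-\beta}\big). \tag{6}$$

In (I), $q$ is constant. In (II), $q$ equals a constant $q_0$ where $0<\pi^*<1$. It is at least $q_0$ where $\pi^*=1$, and there $\xi\le\xi^*$. It vanishes where $\pi^*=0$, and there $\xi\ge\xi^*$. Hence $\int(q-q_0)\,d(\xi-\xi^*)\le0$, which is (6).

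Let $\rho=d\nu/d\xi$, $\Sigma=\Sigma(\xi)$ and $M=\int\rho^*\rho^{*\top}d\xi$. Since $\rho\xi=\nu=\rho^*\xi^*$, we have $\int\rho\rho^{*\top}d\xi=\Sigma^*$. Therefore

$$\int|\rho-\rho^*|^2d\xi=\operatorname{tr}(\Sigma-2\Sigma^*+M). \tag{7}$$

For $\beta=0$, (6) bounds the right side by $\operatorname{tr}\Sigma-\operatorname{tr}\Sigma^*$. This proves the inequality.

For $\beta=1$, the Gram matrix of $(\rho,\rho^*)$ is positive semidefinite, so $M\succ0$ and $\Sigma\succeq\Sigma^*M^{-1}\Sigma^*$. By (6) and the AM–GM inequality, $\det M\le\det\Sigma^*$, with equality only if $M=\Sigma^*$. Hence $\det\Sigma\ge\det\Sigma^*$, with equality only if $\Sigma=M=\Sigma^*$.

In both cases, equality makes (7) vanish. Then $\rho^*\xi=\rho^*\xi^*$, so $\xi=\xi^*$ on $\{\rho^*\neq0\}$. This set has $\xi^*$-mass one, so $\xi=\xi^*$. ∎

## B Convergence Analysis

### B.1 Preliminary Reductions and Identities

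Replacing $k$ by $k/\sigma^2$, we take $\sigma=1$. Let $\kappa=\max_xk(x,x)$, and let $P_N$ denote averaging over the pool.

**Deterministic pools.** It suffices to treat deterministic pools, along an infinite set of $N$, for which $\mu_N\to\mu$ and one of the following holds.

- **(I′)** There are weights $w$ with $n\mathcal E(w)^2\to0$ and $\limsup L(w)\le|\nu|(\mathcal X)$.
- **(II′)** We have $P_N\to P$ weakly, and $P_N|r-h|^2\to\mathbb E|r-h|^2$ for all continuous $h$. The elements $\zeta_N=\sqrt N(\mu_N-P_N[r\phi])$ lie in a compact subset of $\mathcal H^m$. Here we set $w_i=r(x_i)/N$.

Under (I), every subsequence has a further subsequence on which these conditions hold almost surely.

Under (II), the first two properties of (II′) hold almost surely. The sequence $\zeta_N$ is tight, by regularity and the Hilbert-space central limit theorem. Given $\delta>0$, choose a compact set that contains each $\zeta_N$ with probability at least $1-\delta$. Apply the deterministic result along the indices for which $\zeta_N$ lies in that set, and then let $\delta\to0$.

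In both regimes, $n\mathcal E^2=n\mathcal E(w)^2$ and $L=L(w)$ are bounded.

**Posterior identities.** Gaussian conditioning gives, componentwise,

$$c_S=\Big(I+\sum_{i\in S}\phi(x_i)\otimes\phi(x_i)\Big)^{-1}\mu_N .$$

The posterior mean of $\hat\tau$ is $\sum_{i\in S}c_S(x_i)y_i$. For all $h\in\mathcal H$,

$$\langle c_S,h\rangle+\sum_{i\in S}c_S(x_i)h(x_i)=\langle\mu_N,h\rangle. \tag{8}$$

Define the bias part $B_S=\langle c_S,c_S^\top\rangle$ and the noise part $R_S=\sum_{i\in S}c_S(x_i)c_S(x_i)^\top$. Then

$$Q_S=\langle c_S,\mu_N^\top\rangle=B_S+R_S,\qquad Q_S\succeq\frac{Q_\emptyset}{1+\kappa|S|}. \tag{9}$$

By universality and linear independence, $Q_\emptyset\to\langle\mu,\mu^\top\rangle\succ0$. Thus, when $|S|=O(n)$, a bound on $F(nQ_S)$ confines $nQ_S$ to a compact set of positive definite matrices.

The function $\sqrt{v_S}$ is 1-Lipschitz for the distance $\|\phi(x)-\phi(x')\|$. If $M$ labeled inputs satisfy $\|\phi(x_i)-\phi(x)\|^2\le\delta$, then predicting $f(x)$ by their average outcome gives

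$$v_S(x)\le\delta+1/M. \tag{10}$$

**Definition 2.** A *state* is a triple $(S,A,g)$ in which $S,A\subseteq[N]$ are disjoint, $|A|\le b$, $g\ge0$, and all scores (2) outside $S\cup A$ are at most $g$. Round $t$ defines a state $(S_t,A_t,g_t)$. Here $A_t$ is its batch, and $g_t$ is the largest remaining score, or zero if nobody remains.

Insert $\sum_iw_i\phi(x_i)$ into the first identity of (9). For any state, this gives

$$Q_S=Y+\sum_{i\notin S\cup A}c_S(x_i)w_i^\top,\qquad \|Y\|\le\mathcal E\sqrt{(1+b\kappa)\|Q_S\|}, \tag{11}$$

where matrix norms are operator norms and

$$Y=\Big\langle c_S,\Big(\mu_N-\sum_iw_i\phi(x_i)\Big)^{\!\top}\Big\rangle+\sum_{i\in S\cup A}c_S(x_i)w_i^\top .$$

The bound on $Y$ follows from Cauchy–Schwarz, (9), and $c_S(x)c_S(x)^\top\preceq\kappa B_S$.

### B.2 Arbitrary Designs and the Order of Decay

**Lemma 5.** Suppose $|S|=O(n)$ and $nQ_S$ is bounded. Every subsequence has a further subsequence along which

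$$\tfrac1n\textstyle\sum_{i\in S}\delta_{x_i}\to\xi\ \text{weakly},\qquad nR_S\to R,\qquad v_S\to v\ \text{uniformly}.$$

For these limits, $\nu$ has a density in $L^2(\xi)$, we have $R\succeq\Sigma(\xi)$, and $v=0$ holds $|\nu|$-almost everywhere.

*Proof.* The limits exist by compactness and the Arzelà–Ascoli theorem. For $\ell\in\mathbb R^m$ and $h\in\mathcal H$,

$$n\,\ell^\top R_S\ell\ge2\sum_{i\in S}\ell^\top c_S(x_i)h(x_i)-\frac1n\sum_{i\in S}h(x_i)^2. \tag{12}$$

Since $\|c_S\|\to0$, identity (8) shows that the right side tends to $2\int h\,\ell^\top d\nu-\int h^2d\xi$. Rescaling $h$ and using universality gives

$$\Big(\int h\,\ell^\top d\nu\Big)^2\le\ell^\top R\ell\int h^2d\xi\qquad\text{for all }h\in C(\mathcal X).$$

The Riesz representation theorem yields the density and the bound $R\succeq\Sigma(\xi)$.

Every neighborhood of a point in $\operatorname{supp}\xi$ contains a diverging number of labels. By (10), $v=0$ on $\operatorname{supp}\xi$, and this set carries $|\nu|$. ∎

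**Lemma 6.** Put $\Delta_t=(1-\epsilon_N)\,b\big/\big(1+\sum_{i\in A_t}v_{S_t}(x_i)\big)$. Then the sum of $b-\Delta_t$ over all rounds is $o(n)$, and

$$\Psi(Q_{t+b})\le\Psi(Q_t)-\Delta_tg_t,\qquad F(Q_{t+b})\le F(Q_t)-\frac{F(Q_t)^\beta\Delta_tg_t}{m}. \tag{13}$$

If $\epsilon_N\le\frac12$, then for all $t>0$,

$$F(Q_t)\le\max\Big\{4(1+b\kappa)\mathcal E^2,\ \frac{8m(1+\kappa)(1+b\kappa)L^2}{t}\Big\}. \tag{14}$$

Consequently, for each $\epsilon>0$, the matrices $nQ_t$ with $\epsilon n\le t\le n$ eventually lie in a fixed compact set of positive definite matrices.

*Proof.* Fix $\delta>0$, and partition $\mathcal X$ into finitely many cells of squared $\phi$-diameter at most $\delta$. By (10), an acquired point with variance above $2\delta$ lies in a cell with fewer than $1/\delta$ labels. The number of rounds that contain such a point is therefore bounded independently of $N$. In every other round, $b-\Delta_t\le b\epsilon_N+2\delta b^2$. This proves the first claim.

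Let $C$ have columns $c_{S_t}(x_i)$ for $i\in A_t$, and let $K$ be the posterior covariance of $f$ on the batch. Then

$$Q_t-Q_{t+b}=C(I+K)^{-1}C^\top\succeq\frac{CC^\top}{1+\operatorname{tr}K}.$$

Hence $\operatorname{tr}\big(Q_t^{-\beta}(Q_t-Q_{t+b})\big)\ge\Delta_tg_t$. Concavity of $\Psi$ gives the first inequality in (13). The second is immediate for $\beta=0$. For $\beta=1$, it follows from AM–GM applied to the eigenvalues of $Q_t^{-1}Q_{t+b}$.

Let $\ell$ be a unit eigenvector of $Q_t$ with eigenvalue $\Lambda=\|Q_t\|\ge F(Q_t)$. Outside $S_t\cup A_t$, we have $(\ell^\top c_{S_t}(x_i))^2\le(1+\kappa)\Lambda^\beta g_t$. If $F(Q_t)>4(1+b\kappa)\mathcal E^2$, then (11) gives

$$\frac\Lambda2\le L\sqrt{(1+\kappa)\Lambda^\beta g_t},\qquad\text{so}\qquad g_t\ge\frac{F(Q_t)^{2-\beta}}{4(1+\kappa)L^2}.$$

Also $\Delta_t\ge b/(2(1+b\kappa))$. By (13), each such round increases $1/F(Q_t)$ by at least $b/(8m(1+\kappa)(1+b\kappa)L^2)$. This proves (14). Compactness follows from (9). ∎

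### B.3 Scores in an Abundant Pool

**Lemma 7.** Under (I′), consider states with $|S|=O(n)$, $nQ_S\to V$ and $n^{2-\beta}g\to G<\infty$. Then

$$G\ge m\,F(V)^{2-\beta}/F(\Sigma^*).$$

*Proof.* On the product of $\mathcal X$ and the unit sphere, define

$$\Gamma_N=\sum_{w_i\ne0}|w_i|\,\delta_{(x_i,\,w_i/|w_i|)} .$$

Pass to a subsequence on which Lemma 5 applies and $\Gamma_N\to\Gamma$ weakly. The mass of $\Gamma$ is at most $|\nu|(\mathcal X)$.

Since $\mathcal E\to0$, we have $\int h(x)\,\omega\,\Gamma(dx,d\omega)=\int h\,d\nu$ for $h\in\mathcal H$. By universality this is an equality of measures, so it holds for all bounded Borel $h$. In particular, $\int e(x)^\top\omega\,d\Gamma=|\nu|(\mathcal X)$. This forces $\omega=e(x)$ $\Gamma$-almost everywhere, and the first marginal of $\Gamma$ is then $|\nu|$.

Let $D=(\Sigma^*)^{-\beta}$. In (11) we have $nY\to0$, so the bound on the scores gives

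$$\operatorname{tr}(D\,nQ_S)\le o(1)+\sqrt{n^{2-\beta}g}\,\sum_i\big|(nQ_S)^{\beta/2}Dw_i\big|\sqrt{1+v_S(x_i)} .$$

Take limits, using $v=0$ $|\nu|$-almost everywhere, and apply Cauchy–Schwarz under $\xi^*$:

$$\operatorname{tr}(DV)\le\sqrt G\int|V^{\beta/2}De|\,d|\nu|=\sqrt G\int|V^{\beta/2}D\rho^*|\,d\xi^*\le\sqrt{G\operatorname{tr}(DV^\beta D\Sigma^*)} .$$

For $\beta=0$, this says $G\ge(\operatorname{tr}V)^2/\operatorname{tr}\Sigma^*$. For $\beta=1$, it says $G\ge\operatorname{tr}((\Sigma^*)^{-1}V)$, and AM–GM completes the proof. ∎

### B.4 Scores in a Scarce Pool

**Intuition.** Suppose a fraction $\pi(x)$ of the individuals near $x$ is labeled. Their rescaled weights must average $r(x)/\pi(x)$. Locality forces their unlabeled neighbors to have, on average, a covariance with the targets that is at least as large. Small scores are therefore possible only where $\pi(x)$ is large enough.

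**Lemma 8.** Under (II′), let the kernel be local and fix $\lambda\in(0,\infty)$. Consider states with $NQ_S\to V$ and $N^{2-\beta}g\le\lambda^{-2}$. Then $V\preceq V_\lambda$.

*Proof.* Put $u=Nc_S$ and $\tilde c=\sqrt N\,c_S$. By (9), $V\succ0$.

*Step 1: bounds.* By (9), both $\|\tilde c\|$ and $P_N[\mathbf 1_S|u|^2]$ are bounded. On the batch, $P_N[\mathbf 1_A|u|^2]\le b\kappa\|\tilde c\|^2$ and $P_N[\mathbf 1_A|u|]\to0$. At the remaining inputs,

$$|u(x_i)|_{NQ_S}\le\lambda^{-1}\sqrt{1+v_S(x_i)}. \tag{15}$$

Thus $P_N|u|^2$ is bounded, and $P_N|\tilde c|^2\to0$.

A weakly convergent sequence in $\mathcal H$ converges uniformly, by Arzelà–Ascoli. Since $P$ has full support, every weak limit point of $\tilde c$ is zero. Hence $\tilde c\rightharpoonup0$.

*Step 2: weak limits.* Pass to a subsequence on which Lemma 5 applies and

$$\mathbf 1_SP_N\to\pi P,\qquad \mathbf 1_{S^c}\,u\,P_N\to\gamma P$$

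weakly. Here $0\le\pi\le1$, and $\gamma$ is bounded by (15). More precisely, testing (15) against nonnegative continuous functions gives $|\gamma|_V\le\lambda^{-1}\sqrt{1+v}\,(1-\pi)$ almost everywhere. By Lemma 5,

$$|\gamma|_V\le(1-\pi)/\lambda\qquad P\text{-a.e. on }\{r\ne0\}. \tag{16}$$

By (8) and universality, $\mathbf 1_S\,u\,P_N\to rP$. Therefore $uP_N\to\bar uP$, where $\bar u=r+\gamma$. Approximate $r$ in $L^2(P)$ by continuous functions, and use (II′) and the bound on $P_N|u|^2$. This gives

$$P_N[\psi\,u\,r^\top]\to\mathbb E[\psi\,\bar u\,r^\top]\qquad\text{for all }\psi\in C(\mathcal X). \tag{17}$$

*Step 3: localization.* Fix $\ell\in\mathbb R^m$. Write $u_\ell=\ell^\top u$, and similarly for other vectors. Let $\psi=\chi^2$, where $\chi$ is as in Definition 1 or $\chi=1$. Apply (8) with $h=\psi u_\ell$:

$$\langle\tilde c_\ell,\psi\tilde c_\ell\rangle+P_N[\mathbf 1_S\psi u_\ell^2]=P_N[\psi r_\ell u_\ell]+\langle\zeta_{N,\ell},\psi\tilde c_\ell\rangle. \tag{18}$$

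The last term tends to zero, because $\zeta_N$ stays in a compact set and $\psi\tilde c_\ell\rightharpoonup0$. For $\psi=1$, the left side of (18) is $N\ell^\top Q_S\ell$. Hence (17) gives

$$\ell^\top V\ell=\mathbb E[r_\ell\bar u_\ell]. \tag{19}$$

For general $\chi$, the operator $M_\chi^*-M_\chi$ is compact and $\tilde c_\ell\rightharpoonup0$. Therefore

$$\langle\tilde c_\ell,\chi^2\tilde c_\ell\rangle=\langle M_\chi^*\tilde c_\ell,M_\chi\tilde c_\ell\rangle=\|\chi\tilde c_\ell\|^2+o(1)\ge-o(1).$$

Also $u_\ell^2\ge2tu_\ell-t^2$ for every $t\in\mathbb R$. Taking limits in (18) yields

$$\mathbb E[\psi\,r_\ell\bar u_\ell]\ge\mathbb E[\psi\,(2t\,r_\ell-t^2\pi)] .$$

The functions $\chi^2$ are dense among nonnegative continuous functions. Take first rational $(\ell,t)$ and then use continuity. We conclude that, for almost every $x$,

$$r_\ell(x)\,\bar u_\ell(x)\ge2t\,r_\ell(x)-t^2\pi(x)\qquad\text{for all }\ell\text{ and }t. \tag{20}$$

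*Step 4: the pointwise bound.* Fix an $x$ with $r(x)\ne0$ at which (16) and (20) hold. With $t=0$, (20) says that $(\ell^\top r)(\ell^\top\bar u)\ge0$ for all $\ell$. This forces $\bar u=\theta r$ for a scalar $\theta=\theta(x)$.

Now take $\ell=r$. A small $t>0$ shows $\theta>0$. The choice $t=\theta|r|^2$ then shows $\theta\pi\ge1$, and in particular $\theta\ge1$. Since $\gamma=(\theta-1)r$, inequality (16) gives

$$(\theta-1)\,\lambda|r|_V\le1-\pi\le\frac{\theta-1}{\theta}.$$

Either $\theta=1$ or $\theta\le1/(\lambda|r|_V)$. In both cases $\theta\le1/\min\{1,\lambda|r|_V\}$. By (19),

$$V=\mathbb E[\theta\,rr^\top]\preceq T_\lambda(V).$$

Lemma 1(2) now gives $V\preceq V_\lambda$. ∎

### B.5 Proof of Theorem 3

We first prove, in each regime, that

$$\limsup F(nQ_n)\le F(\Sigma^*). \tag{21}$$

We then identify the limits.

*Step 1: regime (I).* Fix $\epsilon\in(0,1)$. For large $N$, every round $t\ge\epsilon n$ satisfies

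$$g_t\ge(1-\epsilon)\,m\,F(Q_t)^{2-\beta}/F(\Sigma^*).$$

Otherwise, the compactness in Lemma 6 would give a sequence of states contradicting Lemma 7. By (13), each of these rounds increases $1/F(Q_t)$ by at least $(1-\epsilon)\Delta_t/F(\Sigma^*)$. By Lemma 6, their $\Delta_t$ sum to $(1-\epsilon)n-o(n)$. Letting $\epsilon\to0$ proves (21).

*Step 2: regime (II).* Fix $\lambda<\lambda_*$ and $\delta>0$. Choose $\varrho>1$ and $\epsilon>0$ such that

$$\varrho^4\,\mathbb E\pi_\lambda<(1-\epsilon)\alpha. \tag{22}$$

For $0\le j\le J$, put $\lambda_j=\varrho^{\,j-J}\lambda$ and $H_j=\Psi(V_{\lambda_j})+\delta$. The levels $H_j$ are nonincreasing. By Lemmas 1(3) and 6, we can fix $J$ so large that eventually $\Psi(NQ_t)\le H_0$ for all $t\ge\epsilon n$.

By compactness and Lemma 8, the following holds for large $N$, all rounds $t\ge\epsilon n$, and all $j\le J$:

$$\Psi(NQ_t)>H_j\quad\Longrightarrow\quad N^{2-\beta}g_t>\lambda_j^{-2}.$$

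Suppose that $\Psi(NQ_n)>H_J$. Then each round $t\ge\epsilon n$ has $\Psi(NQ_t)\in(H_{j+1},H_j]$ for some $j<J$. By (13), that round lowers $\Psi(NQ_t)$ by at least $\Delta_t/(N\lambda_{j+1}^2)$.

Sum over the rounds belonging to a given $j$, bounding the last one by $\Delta_t\le b$. With Lemma 1(4), this gives

$$\sum\Delta_t\le b+N\lambda_{j+1}^2(H_j-H_{j+1})\le b+N\varrho^4\,\mathbb E[\pi_{\lambda_{j+1}}-\pi_{\lambda_j}].$$

Summing over $j$ gives $(1-\epsilon)n-o(n)\le Jb+N\varrho^4\,\mathbb E\pi_\lambda$. For large $N$, this contradicts (22). Hence

$$\limsup\Psi(NQ_n)\le\Psi(V_\lambda)+\delta .$$

Let $\delta\to0$ and $\lambda\uparrow\lambda_*$. Since $n/N\to\alpha$, this proves (21).

*Step 3: identification.* Consider any sets $S$ with $|S|/n\to1$ and $\limsup F(nQ_S)\le F(\Sigma^*)$. By (9), $nQ_S$ is bounded. Take a subsequence as in Lemma 5 on which also $nQ_S\to V$. The limit $\xi$ is admissible, and $V\succeq R\succeq\Sigma(\xi)$. By Lemma 2,

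$$F(\Sigma^*)\ge F(V)\ge F(R)\ge F(\Sigma(\xi))\ge F(\Sigma^*).$$

Strict monotonicity of $F$ and the equality case of Lemma 2 give $V=R=\Sigma(\xi)=\Sigma^*$. They also give $\xi=\xi^*$ when $\xi^*$ has mass one. Thus

$$nQ_S\to\Sigma^*,\qquad nR_S\to\Sigma^*,\qquad nB_S\to0. \tag{23}$$

By (21), this applies both to $S_n$ and to the minimizing set in (ii). This proves (ii), (iii) and the first claim of (i).

*Step 4: irreducible uncertainty.* In (I), $\mathcal E^2$ is the Bayes mean squared error of $\sum_iw_iy_i$. Hence $\operatorname{tr}Q_{[N]}\le\mathcal E^2=o(1/n)$.

In (II), apply Lemma 8 to the state $([N],\emptyset,0)$, for every $\lambda$. Each limit point of $NQ_{[N]}$ is then at most $V_\infty$. Lemma 5 with $\xi=P/\alpha$ gives the reverse inequality. Thus $nQ_{[N]}\to\alpha\mathbb E[rr^\top]$.

Subtracting these limits from $\Sigma^*$ and restoring $\sigma^2$ gives the constants $C_j$. ∎

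### B.6 Proof of Corollary 4

Write $S=S_n$ and condition on the design, using the reduction of App. B.1.

**(a)** By (8),

$$\bar\tau-\int f_0\,d\nu_N=-\langle c_S,f_0\rangle+\sum_{i\in S}c_S(x_i)\varepsilon_i .$$

By (23), the first term is $o(n^{-1/2})$. The second has covariance $R_S$, and $nR_S\to\Sigma^*$.

Delete from all sums in (12) an index that maximizes $|c_S(x_i)|$. The right side changes by $o(1)$. Every limit point of the shortened version of $nR_S$ is therefore still at least $\Sigma^*$. It follows that $n\max_{i\in S}|c_S(x_i)|^2\to0$, and the Lindeberg–Feller theorem applies.

**(b)** By (8), $c_S$ is the embedding of $\nu_N-\sum_{i\in S}c_S(x_i)\delta_{x_i}$. Under $k'$, the estimator $\sum_{i\in S}c_S(x_i)y_i$ therefore has error covariance at most $CB_S+R_S$. Hence $Q'_S\preceq CB_S+R_S$, and (23) gives $\limsup F(nQ'_S)\le F(\Sigma^*)$.

By domination, the $k'$-embeddings of $\nu_N$ converge to that of $\nu$. Step 3 of App. B.5 does not use locality, so it applies to $k'$ and gives both claims. ∎

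## C Discussion of the Assumptions

### C.1 Proof of Proposition 1

**(a)** Take $w_i=r(x_i)/N$. Then $\mathcal E(w)^2=O_P(1/N)$ and $L(w)\to\mathbb E|r|=|\nu|(\mathcal X)$.

**(b)** Fix $\epsilon>0$. There is a bounded function $K$ on the unit ball with $\|K\|_1\le1+\epsilon$ and $\int Kq=q(0)$ for all polynomials $q$ up to the degree in the hypothesis. To construct it, start from the uniform density on a ball of small radius $\delta$. Its nonconstant moments are $O(\delta)$. They can be canceled, without changing the total integral, by adding a polynomial of size $O(\delta)$ on the unit ball.

Let $h=N^{-1/(2p+d)}$, and let $r_{j,h}$ be the $P$-density of

$$h^{-d}K\big((u-u_j)/h\big)\,du\otimes\Lambda_j .$$

Then $\mathbb E|r_{j,h}|\le1+\epsilon$, $\mathbb Er_{j,h}^2=O(h^{-d})$, and $\|\mathbb E[r_{j,h}\phi]-\mu_j\|=O(h^p)$. The weights $w_{ij}=r_{j,h}(x_i)/N$ satisfy

$$\mathcal E(w)^2=O_P\big(h^{2p}+(Nh^d)^{-1}\big)+o_P(1/n)=o_P(1/n),\qquad L(w)\le m(1+\epsilon)+o_P(1).$$

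Since $|\nu|(\mathcal X)=m$ and $\epsilon$ is arbitrary, (I) follows. The RBF feature map is smooth, so Taylor's theorem allows every $p$.

**(c)** A Matérn kernel has spectral density $\hat k(\omega)\propto(1+|W\omega|^2)^{-p}$, with $W$ invertible and $p>d/2$. The map $\phi(x)\mapsto\exp(\mathrm i\omega^\top x)$ identifies the complexification of $\mathcal H$ with a closed subspace $\mathcal G\subseteq L^2(\hat k)$.

The shift $(U_tg)(\omega)=g(\omega+t)$ is bounded on $L^2(\hat k)$. It satisfies $U_t\phi(x)=\exp(\mathrm it^\top x)\phi(x)$, so it preserves $\mathcal G$. Its adjoint on $L^2(\hat k)$ is $(1+D_t)U_{-t}$, where

$$D_t(\omega)=\hat k(\omega-t)/\hat k(\omega)-1\longrightarrow0\qquad\text{as }|\omega|\to\infty .$$

Choose a Schwartz function $\varphi$ whose Fourier transform equals one on $\mathcal X$. Since $1/\hat k$ grows polynomially, the operator $g\mapsto\mathbf 1_{|\omega|\le R}\,(\varphi*g)$ is Hilbert–Schmidt on $L^2(\hat k)$. It agrees with $g\mapsto\mathbf 1_{|\omega|\le R}\,g$ on each $\phi(x)$, and hence on $\mathcal G$. Letting $R\to\infty$ shows that multiplication by $D_t$ is compact from $\mathcal G$ to $L^2(\hat k)$. Thus, as operators on $\mathcal G$, the difference $U_t^*-U_{-t}$ is compact.

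For a real trigonometric polynomial $\chi(x)=\sum_ta_t\exp(\mathrm it^\top x)$, put $U=\sum_ta_tU_t$. Since $a_{-t}=\bar a_t$, the difference $U-U^*$ is compact. Also $U\phi(x)=\chi(x)\phi(x)$, so $U^*=M_\chi$. Such $\chi$ are dense in $C(\mathcal X)$, which proves locality.

A product with a delta kernel gives a finite orthogonal sum of such spaces, and multipliers act on each summand separately. ∎

### C.2 Proof of Proposition 2

Let $\mathcal X=\{1,2\}\times\{0,1\}^{\mathbb N}$ with the uniform product law $P$. Take $m=b=\sigma=1$ and $\nu_N=\nu=rP$, where $r(1,s)=3/2$ and $r(2,s)=1/2$. For $\alpha=2/3$, we have $\pi^*=2r/3$ and $\Sigma^*=1$. Since $m=1$, the IG and TVR scores differ by a common factor, so we consider TVR.

*The kernel.* Put $h_j(1,s)=s_j$ and $h_j(2,s)=-2s_j$. Let $\mathcal M_j$ be the span of $h_j$ and all functions of $(a,s_1,\dots,s_{j-1})$. These spaces are nested, and their union is dense in $C(\mathcal X)$. Let $k_j$ be a kernel bounded by one whose Hilbert space is $\mathcal M_j$. Then $k=\sum_j\theta_jk_j$ is continuous and universal for any choice of $0<\theta_j\le2^{-j}$.

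*A nearly greedy run.* Let the density $p_j$ equal $1,\,2,\,\frac14,\,\frac34$ on the cells $(a,s_j)=(1,0),(1,1),(2,0),(2,1)$, respectively. Direct calculation gives

$$\mathbb E[p_jh]=\mathbb E[rh]\quad(h\in\mathcal M_j),\qquad \mathbb E[rh_j]=\tfrac18,\qquad \mathbb Eh_j^2=\tfrac54 .$$

Fix $j\ge5$, use the truncated kernel $\sum_{i\le j}\theta_ik_i$, and let $N\to\infty$. Since $p_j\le2$, we can list $N/2-o(N)$ individuals with the following property. Uniformly in $t$, the first $t$ of them include $t\,\mathbb E[p_j\mathbf 1_C]+o(N)$ members of each cell $C$ determined by $(a,s_1,\dots,s_j)$.

Label individuals in this order. In the finite-dimensional space $\mathcal M_j$, identity (8) and the first relation above give $t\,c_S\to1$. Also $v_S\to0$. Both limits are uniform over $x$ and over the initial segments $S$ of length $t\ge N/j$. Hence all scores equal $(1+o(1))/t^2$.

The listed individuals contribute $N/16+o(N)$ to $\sum_ih_j(x_i)$. They also exhaust, up to $o(N)$ members, the only cell on which $h_j>0$. Every set $S$ containing them therefore satisfies

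$$P_N[\mathbf 1_Sh_j]\le\tfrac1{16}+o(1). \tag{24}$$

*Choice of scales.* Choose increasing $N_j$ so that, with probability at least $1-1/j$, the normalized errors above and $|P_Nh_j^2-\frac54|$ are at most $1/j$. Require also that $\|1+h_j/60\|^2_{k_j}\le\theta_jN_j/j$.

For a fixed pool size, the scores are uniformly continuous in the kernel. We can therefore choose all later $\theta_i$ so small that scores at size $N_j$ change by at most $1/(jN_j^2)$.

At size $N_j$, take the first $\lceil N_j/j\rceil$ listed individuals as $S_0$. The rest of the list is a valid run for $k$ with tolerance $4/j$. Continue greedily until $\lfloor2N_j/3\rfloor$ outcomes are labeled. At other pool sizes, and on the exceptional events, use exact greedy acquisition.

*The loss.* By (8), (9) and Cauchy–Schwarz, every $h\in\mathcal H\setminus\{0\}$ satisfies

$$Q_S\ge\frac{\big(\int h\,d\nu\big)^2}{\|h\|^2+\sum_{i\in S}h(x_i)^2}.$$

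Take $h=1+h_j/60$, for which $\|h\|^2\le N_j/j$, and use (24). Along $N_j$, with probability tending to one,

$$nQ_n\ge\frac{\frac23\,(1+\frac1{480})^2}{\frac23+\frac1{480}+\frac1{2880}}-o(1)\ge\frac{1928}{1927}-o(1).$$

Thus $nQ_n$ does not converge to $\Sigma^*=1$. ∎
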